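\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\ip}[2]{\langle #1, #2 \rangle}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\numberwithin{algorithm}{section}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Beyond the Plane, Strong Convexity Costs\\ a Logarithm of Forward Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
    A simplicial polytope is $\epsilon$-strongly convex if it stays convex,
    with the same facets, when each vertex moves by at most $\epsilon$. Planar
    convex hulls have such approximations with error $O(\epsilon)$. We show
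    that for points in $[-1,1]^d$, with $d \geq 3$ fixed and new vertices
    allowed, the optimal worst-case forward error is
    $\Theta(\epsilon \log(1/\epsilon))$. The optimal backward error is much
    larger: it is $\Omega(\epsilon^{2/3})$, and for $d = 3$ this is sharp up to
    logarithmic factors.
\end{abstract}

\section{Introduction}

The convex hull $CH(P)$ of a finite set $P \subseteq \mathbb{R}^d$ is a
polytope. A program usually returns it as a list of vertices and simplicial
facets, which a second program then assumes to bound a convex set. That
assumption is fragile. Rounding the vertices, or rotating them in floating
point, can fold two adjacent facets inwards, and an inexact orientation test
can report a fold where there is none.

Koopman and Scholz~\cite{KS25} meet this problem in their analysis of planar
Quickhull. They bound the forward error, but note that the output need not be
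convex, so that there may be no backward error bound. They suggest extracting a
\emph{strongly convex} hull, one that is still convex after every vertex has
moved by up to $\epsilon$. In the plane this costs an error of only
$O(\epsilon)$, as has been known since 1990~\cite{Li92, GSS93}. Convex hulls
are computed in higher dimensions too, but there we know of no comparable
result. This paper determines what strong convexity costs in those dimensions.

Throughout, $d \geq 3$ is fixed, $P \subseteq [-1,1]^d$, and $\epsilon$ is
sufficiently small. The output vertices need not be input points. With the
Hausdorff errors defined in Subsection~\ref{subsec:robustness}, our
contributions are these.

\begin{itemize}
    \item Every $P$ is contained in an $\epsilon$-strongly convex polytope with
          forward error $O(\epsilon \log(1/\epsilon))$, regardless of $|P|$ and
          of degeneracies. In real arithmetic it can be found in expected time
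          polynomial in $|P|$ and $\log(1/\epsilon)$
          (Theorem~\ref{thm:forward-upper}).
    \item The logarithm is necessary for every $d \geq 3$, so the planar
          theorem fails in all higher dimensions
          (Theorem~\ref{thm:forward-lower}).
    \item On some inputs, every $\epsilon$-strongly convex polytope has
          backward error $\Omega(\epsilon^{2/3})$
          (Theorem~\ref{thm:backward-lower}).
    \item For $d = 3$, a backward error of
          $O(\epsilon^{2/3} \log^3(1/\epsilon))$ is always attainable. For
          every $d$, so is $\epsilon^{1/3}$ times a power of $\log(1/\epsilon)$
          (Theorem~\ref{thm:backward-upper}).
\end{itemize}

\section{Background}

All constants, including those in asymptotic notation and in the word
``small'', depend only on $d$. We write $|\cdot|$ for the Euclidean norm and
$D = 4\sqrt{d}$ for the diameter of $[-2,2]^d$.

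\subsection{Strongly Convex Hulls}

A simplicial $d$-polytope is \emph{$\epsilon$-strongly convex} if, whenever
each vertex is moved by at most $\epsilon$, the moved points are the distinct
vertices of a simplicial $d$-polytope whose facets are given by the same
$d$-tuples of vertices.

\begin{example}\label{ex:cube}
    Let $P$ be the corners of a three-dimensional cube. Their hull is not
    simplicial, and omitting a corner causes a constant error. So beyond the
    plane we cannot require that the output vertices belong to $P$.
\end{example}

The support function of a compact set $W$ is $h_W(u) = \max_{x \in W}\ip{u}{x}$.
For finite $W$ and a unit vector $u$, the \emph{$t$-cap} of $W$ in direction
$u$ is
\[
    \{x \in W \mid \ip{u}{x} \geq h_W(u) - t\}.
\]
If $W$ is an indexed family, we count its points with multiplicity.

\subsection{Numerical Robustness}\label{subsec:robustness}

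Following~\cite{KS25}, we measure errors by the Hausdorff distance $\dist_H$
after scaling the input into $[-1,1]^d$. The \emph{forward error} of a polytope
$Q$ is
\[
    \dist_H(Q, CH(P)) = \max_{|u| = 1} |h_Q(u) - h_P(u)|.
\]
Its \emph{backward error} is the infimum of $\dist_H(P, \tilde{P})$ over finite
sets $\tilde{P}$ with $CH(\tilde{P}) = Q$. The forward error is at most the
backward error~\cite{KS25}.

If the backward error is less than $\delta$, then every vertex of $Q$ is within
$\delta$ of $P$, and every point of $P$ is within $\delta$ of $Q$. Conversely,
if $P \subseteq Q$ and every vertex is within $\delta$ of $P$, then the
backward error is at most $\delta$: let $\tilde{P}$ be $P$ together with the
vertices.

\subsection{Self-Concordance}

Let $f$ be a $C^3$ function with positive definite Hessian on an open convex
domain, tending to infinity at every boundary point. Write
$|\xi|_y = (\xi^T \nabla^2 f(y) \xi)^{1/2}$. The function is
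\emph{self-concordant} if $|\nabla^3 f(y)[\xi, \xi, \xi]| \leq 2|\xi|_y^3$ for
all $y$ and $\xi$. We use four known facts. In the first two,
from~\cite[Section~4.1]{Nesterov04}, $f$ is self-concordant and
$s = |z - y|_y$.

\begin{itemize}
    \item[(S1)] If $s < 1$, then $z$ is in the domain, and
        $(1 - s)|\xi|_y \leq |\xi|_z \leq |\xi|_y / (1 - s)$ for all $\xi$.
    \item[(S2)] The quantity $f(z) - f(y) - \ip{\nabla f(y)}{z - y}$ is at
        least $s - \ln(1 + s) \geq s^2 / (2 + 2s)$. If $s \leq 1/2$, it is at
        most $-s - \ln(1 - s) \leq s^2$.
    \item[(S3)] The interior of every convex body $A \subseteq \mathbb{R}^m$
        carries a self-concordant function $F$ with
        $\ip{\nabla F(y)}{z - y} \leq \nu$ for all interior $y$ and all
        $z \in A$, where $\nu$ depends only on $m$~\cite{NN94}.
    \item[(S4)] For every convex body $K \subseteq \mathbb{R}^d$, the function
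        $u \mapsto \ln \int_K e^{\ip{u}{x}}\,dx$ is self-concordant on
        $\mathbb{R}^d$~\cite[Section~4]{BE15}.
\end{itemize}

\section{Perturbation Analysis}

Strong convexity quantifies over all perturbations. We first replace it by a
condition on caps.

\begin{lemma}\label{lem:caps}
    (a) If $Q$ is $\epsilon$-strongly convex, then every $2\epsilon$-cap of its
    vertex set has at most $d$ points.
    (b) If $|W| > d$ and every $2\epsilon$-cap of $W$ has at most $d$ points,
    then $CH(W)$ is $\epsilon$-strongly convex.
\end{lemma}

\begin{proof}
    (a) Project the vertices in the cap with direction $u$ onto the hyperplane
    $\ip{u}{x} = h_Q(u) - \epsilon$. They move by at most $\epsilon$, and the
    hyperplane supports the new hull. A proper face of a simplicial
    $d$-polytope has at most $d$ vertices.

    (b) No hyperplane contains $W$, so $CH(W)$ has more than $d$ vertices. Move
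    them along straight lines to their perturbed positions. At any moment, the
    points on a supporting hyperplane started in a common $2\epsilon$-cap, so
    there are at most $d$ of them. Hence the moving hull is full-dimensional,
    and each facet contains exactly $d$ of the points.

    It follows that $d$ given points lie on a supporting hyperplane if and only
    if they span a hyperplane with all other points strictly on one side. The
    first condition is closed in time and the second is open, so the facets
    never change. Every moving point belongs to a facet, and therefore remains
    a vertex distinct from the others.
\end{proof}

A random perturbation removes overfull caps, provided no point is involved in
too many of them. We use the Lov\'asz local lemma for this, as Boissonnat, Dyer
and Ghosh~\cite{BDG15} did for Delaunay triangulations.

\begin{lemma}\label{lem:joggle}
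    There is a constant $c > 0$ with the following property. Let $|W| > d$, and
    let $\mathcal{T}$ be a family of $(d+1)$-subsets of $W$ that includes every
    $(d+1)$-subset of every $3\rho$-cap. Suppose each point belongs to at most
    $\Delta \geq 1$ members of $\mathcal{T}$, and
    $\epsilon \leq c\rho / \Delta$. Then we can move each point by at most
    $\rho$ so that the hull is $\epsilon$-strongly convex. Given $\mathcal{T}$,
    this takes expected time polynomial in $|W|$.
\end{lemma}

\begin{proof}
    Move the points independently and uniformly within balls of radius $\rho$.
    Call $T \in \mathcal{T}$ \emph{bad} if one of its moved points is within
    $(d+1)\epsilon$ of the affine hull of the other $d$. Conditioning on those
    $d$ points shows that this has probability $O(\epsilon / \rho)$. The event
    shares random variables with fewer than $(d+1)\Delta$ other such events.
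    For small $c$, its probability is at most $1 / (e(d+1)\Delta)$. The local
    lemma then gives an outcome without bad sets, and repeatedly resampling a
    bad set finds one in $O(|\mathcal{T}|)$ expected steps~\cite{MT10}.

    Suppose $d + 1$ moved points lie in a $2\epsilon$-cap. They started in a
    $(2\rho + 2\epsilon)$-cap, so for $c \leq 1/2$ they form a member of
    $\mathcal{T}$. As it is not bad, they span a simplex whose altitudes all
    exceed $(d+1)\epsilon$. Its centroid is farther than $\epsilon$ from every
    facet, so the simplex does not fit in a slab of width $2\epsilon$. This is
    a contradiction, and Lemma~\ref{lem:caps}(b) applies.
\end{proof}

Applied directly to $P$, with all $(d+1)$-subsets in $\mathcal{T}$, the lemma
gives an error of $O(|P|^d \epsilon)$. To do better we must replace $P$ by a set
for which $\Delta$ is small.

\section{Geometric Constructions}

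This section prepares two such replacements. The first two subsections are for
the forward error, and the last two for the backward error.

\subsection{Soft Farthest Points}

Quickhull~\cite{Barber96} selects the farthest point in a given direction. That
point can jump across the hull when the direction changes slightly, so we use a
weighted average instead. Let $\tau > 0$ be small and put
\[
    K = CH(P) + [-\tau, \tau]^d, \qquad
    \Lambda(u) = \ln\left(\frac{1}{\vol K}\int_K e^{\ip{u}{x}/\tau}\,dx\right).
\]
By (S4), $\Lambda$ is self-concordant. Let $X_u$ be a random point of $K$ with
density proportional to $e^{\ip{u}{x}/\tau}$, and let $\bar{x}(u)$ be its mean.
Differentiating gives $\nabla\Lambda(u) = \bar{x}(u)/\tau$, and shows that
$|\xi|_u$ is the standard deviation of $\ip{\xi}{X_u}/\tau$.

Set $L = 1 + d\ln(D/\tau)$. For unit vectors $u$, define
\begin{align*}
    H(u) &= \tau\Lambda(u) + 2\tau L, &
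    r(u) &= H(u) - \ip{u}{\bar{x}(u)}, \\
    v(u) &= \bar{x}(u) + r(u)u, &
    \norm{\xi}_u^2 &= |\xi|_u^2 + L|\xi|^2.
\end{align*}
We call $v(u)$ the \emph{soft farthest point} in direction $u$.

\begin{lemma}\label{lem:soft}
    Let $u$, $z$ be unit vectors and $N = \norm{z - u}_u$.
    \begin{itemize}
        \item[(a)] $h_K(u) + \tau L \leq H(u) \leq h_K(u) + 2\tau L$.
        \item[(b)] The gap $H(z) - \ip{z}{v(u)}$ is at least
            $\tau N^2 / (2 + 2N)$. If $N \leq 1/2$, it is at most $\tau N^2$.
        \item[(c)] If $N < 1$, then
            $(1 - N)\norm{\xi}_u \leq \norm{\xi}_z \leq \norm{\xi}_u / (1 - N)$
            for all $\xi$.
    \end{itemize}
\end{lemma}

\begin{proof}
    Clearly $\tau\Lambda(u) \leq h_K(u)$. Shrink $K$ by the factor $\tau / D$
    towards a farthest point in direction $u$. The copy has volume
    $(\tau/D)^d \vol K$, and on it $\ip{u}{x} \geq h_K(u) - \tau$. So
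    $\tau\Lambda(u) \geq h_K(u) - \tau L$, which proves (a).

    Convexity of $\Lambda$ and $\Lambda(0) = 0$ give
    $\tau\Lambda(u) \leq \ip{u}{\bar{x}(u)} \leq h_K(u)$. With (a), this yields
    $\tau L \leq r(u) \leq 2\tau L$. Since $1 - \ip{u}{z} = |z - u|^2 / 2$, the
    definitions give
    \[
        \frac{H(z) - \ip{z}{v(u)}}{\tau} =
        \Big(\Lambda(z) - \Lambda(u) - \ip{\nabla\Lambda(u)}{z - u}\Big)
        + \frac{r(u)}{2\tau}|z - u|^2.
    \]
    The last term is between $L|z - u|^2/2$ and $L|z - u|^2$. Applying (S2) to
    the first term, with $s = |z - u|_u \leq N$, proves (b). Part (c) follows
    from (S1).
\end{proof}

\subsection{Choosing Directions}

A short list of directions covers the sphere in these local norms.

\begin{lemma}\label{lem:directions}
    There is a set $\Gamma$ of $O(|P|^{\lfloor d/2 \rfloor} L^d)$ unit vectors
    such that every unit vector $z$ satisfies $\norm{z - g}_g \leq 1/25$ for
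    some $g \in \Gamma$. It can be constructed in time polynomial in $|P|$ and
    $L$.
\end{lemma}

\begin{proof}
    The polytope $K$ has at most $2^d|P|$ vertices. By the upper bound theorem,
    applied to a pulling triangulation of its boundary, it has
    $O(|P|^{\lfloor d/2 \rfloor})$ complete flags of faces. The barycentric
    subdivision of its normal fan has one full-dimensional simplicial cone for
    each flag. Each cone lies in an orthant, because a cube is a summand of $K$.

    Fix a cone with unit generators $a_1, \ldots, a_d$, and a vertex $p$ of $K$
    that is farthest in all directions of the cone. As $\ip{a_i}{a_j} \geq 0$,
    a unit vector $\sum_i t_i a_i$ of the cone has all $t_i \in [0,1]$. For a
    small constant $\gamma > 0$, cut $[0,1]$ at the multiples of
    $\gamma / \sqrt{L}$ and at the numbers $\gamma\tau(1 + \gamma)^k$,
    $k \geq 0$. There are $O(L)$ closed intervals, and any $t$, $t'$ in the same
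    interval satisfy
    \begin{equation}\label{eq:interval}
        |t' - t| \leq \gamma / \sqrt{L}, \qquad |t' - t| \leq \gamma(t + \tau).
    \end{equation}
    Restricting each $t_i$ to an interval gives $O(L^d)$ cells. From each cell
    that meets the unit sphere, put one unit vector into $\Gamma$. Length
    increases with every $t_i$, so we find one on the diagonal of the cell by
    solving a quadratic equation.

    Let $z = \sum_i t'_i a_i$ be in the cell of $g = \sum_i t_i a_i \in \Gamma$.
    Put $Z_i = \ip{a_i}{p - X_g}/\tau \in [0, D/\tau]$ and
    $Z = \sum_i t_i Z_i$. The density of $X_g$ is proportional to $e^{-Z}$.
    Condition on the ray from $p$ that contains $X_g$. Then either $Z = 0$, or
    $Z$ has density proportional to $s^{d-1}e^{-s}$ on an interval starting at
    $0$. Comparing with the untruncated gamma distribution gives
    $\mathbb{E}[Z^2] \leq d(d+1)$. By~\eqref{eq:interval},
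    \[
        |\ip{z - g}{p - X_g}| / \tau \leq \sum_i \gamma(t_i + \tau)Z_i
        \leq \gamma(Z + dD).
    \]
    Hence $|z - g|_g \leq \gamma(d + 1 + dD)$. Also
    $\sqrt{L}\,|z - g| \leq d\gamma$, so a small $\gamma$ gives the result.
\end{proof}

\subsection{Inflating the Input}

Soft farthest points are near $CH(P)$, but need not be near $P$. For the
backward error we place a small ball around each input point instead. The radii
are exponentially distributed, a device we borrow from graph
decomposition~\cite{MPX13}.

\begin{lemma}\label{lem:radii}
    Let $\rho$ be small, $R = (d+1)\ln(1/\rho)$, and let
    $P_0 \subseteq [-1,1]^d$ have pairwise distances at least $\rho$. There are
    radii $w_p \in [\rho R, 2\rho R]$ such that, for every unit vector $u$, only
    $O(R)$ of the numbers $\ip{u}{p} + w_p$, $p \in P_0$, are within
    $6\sqrt{d}\rho$ of their maximum.
\end{lemma}

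\begin{proof}
    Let $w_p = \rho(R + E_p)$ for independent exponential variables $E_p$ of
    mean $1$. Since $|P_0| = O(\rho^{-d})$, the probability that some $E_p$
    exceeds $R$ is $O(\rho)$.

    Fix $u$ and $1 \leq k < |P_0|$, and put $\kappa = 8\sqrt{d}$. Condition on
    which $k$ of the numbers are largest, and on the values of all the others.
    Let $T$ be the largest of those other values. The top $k$ numbers are now
    independent, each conditioned to exceed $T$. By memorylessness, each exceeds
    $T + \kappa\rho$ with probability at least $e^{-\kappa}$. So the probability
    that more than $k$ numbers are within $\kappa\rho$ of the maximum is at most
    $(1 - e^{-\kappa})^k$.

    Take a $\rho$-net of the unit sphere with $O(\rho^{1-d})$ points. For a
    suitable $k = O(R)$, a union bound gives an outcome in which all
    $E_p \leq R$ and no direction of the net has more than $k$ such numbers.
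    Moving $u$ to the net changes the difference of two numbers by at most
    $2\sqrt{d}\rho$, which proves the lemma.
\end{proof}

\subsection{Caps Through a Point}

To bound $\Delta$, we also need to know how many essentially different caps
contain a given point.

\begin{lemma}\label{lem:through}
    Let $W \subseteq [-2,2]^d$ be finite, $a \in W$, and $\rho$ small. There is
    a list of $O(\rho^{-(d-2)/2})$ caps of width $5\sqrt{d}\rho$ such that every
    $\rho$-cap containing $a$ is a subset of a cap in the list.
\end{lemma}

\begin{proof}
    Translate $a$ to the origin, and put $m = d - 1 \geq 2$ and
    $\sigma = \sqrt{d}\rho$. Scale directions to lie on the boundary of
    $[-1,1]^d$. By symmetry it suffices to treat the directions $(y, 1)$ with
    $y \in [-1,1]^m$. The function $f(y) = h_W((y, 1))$ is convex, non-negative
    and $D$-Lipschitz. Let
    \[
        Y = \{y \in [-1,1]^m \mid f(y) \leq \sigma\}, \qquad
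        A = \{y \in [-2,2]^m \mid f(y) \leq 2\sigma\}.
    \]
    If the $\rho$-cap in direction $(y, 1)$ contains $a$, then $y \in Y$, so we
    may assume $Y$ is not empty. The convex body $A$ contains the ball of radius
    $\sigma / D = \rho / 4$ around each point of $Y$.

    Take $F$ on $A$ from (S3), and use its local norms. For as long as possible,
    choose $y_1, y_2, \ldots \in Y$ with $|y_j - y_i|_{y_i} > 1/2$ for $i < j$.
    The ellipsoids $B_i = \{y \mid |y - y_i|_{y_i} \leq 1/8\}$ are disjoint, as
    by (S1) a common point would give
    $|y_j - y_i|_{y_i} \leq 1/8 + (8/7)^2/8 < 1/2$. Also by (S1), the integral
    of $\sqrt{\det\nabla^2 F}$ over $B_i$ is at least a positive constant, and
    $B_i$ enlarged eight times about its centre is contained in $A$. The
    distance to $\partial A$ is concave on $A$, so it is at least $7\rho/32$ on
    $B_i$.

    Let $A_t$ consist of the points of $A$ whose distance to $\partial A$ is in
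    $[t, 2t)$. Its volume is $O(t)$, because $A$ is convex with surface area
    $O(1)$. On $A_t$, (S3) gives $|\nabla F| \leq \nu / t$. The map $\nabla F$
    is injective, so Cauchy--Schwarz and a change of variables give
    \[
        \int_{A_t} \sqrt{\det\nabla^2 F}
        \leq \sqrt{\vol(A_t)\vol(\nabla F(A_t))} = O(t^{-(m-1)/2}).
    \]
    Summing over $t = 2^k \cdot 7\rho/32$, $k \geq 0$, shows that the selection
    stops after $O(\rho^{-(m-1)/2})$ points.

    Now let $y \in Y$, and choose $i$ with $|y - y_i|_{y_i} \leq 1/2$. Let $x$
    be in the $\rho$-cap in direction $(y, 1)$. The affine function
    $\lambda(z) = 2\sigma - \ip{(z,1)}{x}$ is non-negative on $A$, and
    $\lambda(y) \leq 3\sigma$. Since $y_i + 2(y - y_i) \in A$, we get
    $\lambda(y_i) \leq 2\lambda(y) \leq 6\sigma$. Thus
    \[
        \ip{(y_i, 1)}{x} \geq -4\sigma \geq f(y_i) - 5\sigma.
    \]
    As $|(y_i, 1)| \geq 1$, the point $x$ is in the $5\sigma$-cap in direction
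    $(y_i, 1)$.
\end{proof}

\section{Accuracy of Strongly Convex Hulls}

We can now assemble the upper bounds and compare them with lower bounds. In all
four theorems, $d \geq 3$ is fixed and $\epsilon > 0$ is small.

\subsection{Forward Error}

Algorithm~\ref{alg:strong} takes the soft farthest points in well-separated
directions and perturbs them. We count operations on a real RAM with $\exp$,
$\ln$, square roots and uniform random numbers.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
    \Require $P$: finite non-empty subset of $[-1,1]^d$, and $\epsilon > 0$.
    \Ensure $Q$: an $\epsilon$-strongly convex polytope containing $P$.
    \State $\tau := C_0\epsilon$, for a large constant $C_0$.
    \State Construct $\Gamma$ by Lemma~\ref{lem:directions}, and set
           $U := \emptyset$.
    \For{$g \in \Gamma$}
        \If{$\norm{g - u}_u > 1/20$ for all $u \in U$}
            \State $U := U \cup \{g\}$.
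        \EndIf
    \EndFor
    \State $W := (v(u))_{u \in U}$.
    \State Call $u, u' \in U$ neighbours if
           $\max(\norm{u' - u}_u, \norm{u' - u}_{u'}) \leq 3/4$.
    \State $\mathcal{T} :=$ the $(d+1)$-subsets of $W$ indexed by pairwise
           neighbours.
    \State Perturb $W$ by Lemma~\ref{lem:joggle} with $\rho = \tau / 300$.
    \State $Q :=$ the convex hull of the perturbed points.
\end{algorithmic}
\caption{Strongly convex hull.}
\label{alg:strong}
\end{algorithm}

\begin{theorem}\label{thm:forward-upper}
    For every finite non-empty $P \subseteq [-1,1]^d$,
    Algorithm~\ref{alg:strong} returns an $\epsilon$-strongly convex polytope
    $Q \supseteq P$ with forward error $O(\epsilon\log(1/\epsilon))$. It has
    $O(|P|^{\lfloor d/2 \rfloor}\log^d(1/\epsilon))$ vertices, each in $O(1)$
    facets. The expected number of real operations is polynomial in $|P|$ and
    $\log(1/\epsilon)$.
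\end{theorem}

\begin{proof}
    We first show that $h_W$ is close to $H$. For a unit vector $z$, there are
    $g \in \Gamma$ and $u \in U$ with $\norm{z - g}_g \leq 1/25$ and
    $\norm{g - u}_u \leq 1/20$. Lemma~\ref{lem:soft}(c) gives
    $\norm{z - u}_u \leq \frac{20}{19}\cdot\frac{1}{25} + \frac{1}{20}
    < \frac{1}{10}$. By both parts of Lemma~\ref{lem:soft}(b),
    \begin{equation}\label{eq:support}
        H(z) - \tau/100 \leq h_W(z) \leq H(z).
    \end{equation}
    In particular $CH(W) \supseteq K$, so $|W| > d$.

    Next we show that $\mathcal{T}$ is large enough. Suppose $v(u)$ is in the
    cap of width $3\rho = \tau/100$ in direction $z$. By~\eqref{eq:support},
    $H(z) - \ip{z}{v(u)} \leq \tau/50$. The increasing function
    $N^2 / (2 + 2N)$ equals $1/40$ at $N = 1/4$, so Lemma~\ref{lem:soft}(b)
    gives $\norm{z - u}_u < 1/4$. If $v(u')$ is in the same cap, two
    applications of Lemma~\ref{lem:soft}(c) give
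    \[
        \norm{u' - u}_u \leq \frac{1}{4} + \left(\frac{4}{3}\right)^2\frac{1}{4}
        < \frac{3}{4}.
    \]
    By symmetry, $u$ and $u'$ are neighbours.

    Finally we bound $\Delta$. Let $u'$, $u''$ be distinct neighbours of $u$,
    with $u'$ added to $U$ first. Then
    $\norm{u'' - u'}_u \geq \norm{u'' - u'}_{u'}/4 > 1/80$. In the norm
    $\norm{\cdot}_u$, the balls of radius $1/160$ around the neighbours are
    therefore disjoint, and they lie in a ball of radius $121/160$. So $u$ has
    at most $121^d$ neighbours, and $\Delta$ is bounded independently of $\tau$.

    For large $C_0$, Lemma~\ref{lem:joggle} now applies and $Q$ is
    $\epsilon$-strongly convex. The perturbation changes the support function by
    at most $\rho$ on unit vectors. By~\eqref{eq:support} and
    Lemma~\ref{lem:soft}(a),
    \[
        h_P(z) \leq h_Q(z) \leq h_P(z) + \tau(\sqrt{d} + 2L + 1),
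    \]
    which gives the containment and the error bound. There are at most
    $|\Gamma|$ vertices. Those of one facet started in a $2\rho$-cap, so their
    indices are pairwise neighbours, and each vertex is in $O(1)$ facets.

    To evaluate $v(u)$ and $\norm{\cdot}_u$, triangulate $K$. On each simplex we
    must integrate $e^{\ip{u}{x}/\tau}$ times polynomials of degree at most two,
    and iterated integration gives closed forms of constant size. The other
    steps take polynomial time by Lemmas~\ref{lem:joggle}
    and~\ref{lem:directions}, since $d$ is fixed.
\end{proof}

The logarithm is not an artefact of the smoothing. Let $P_n$ consist of
$-e_3, \ldots, -e_d$ and the points $(t, t^2, 0, \ldots, 0)$ with
$t \in \frac{1}{n}\mathbb{Z} \cap [-1,1]$. For $d = 3$, its hull is a pyramid
over a convex polygon.

\begin{theorem}\label{thm:forward-lower}
    There is a constant $n_0$ such that, for $n_0 \leq n \leq \epsilon^{-1/4}$,
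    every $\epsilon$-strongly convex polytope has forward error
    $\Omega(\epsilon\log n)$ on $P_n$. For
    $n = \lfloor\epsilon^{-1/4}\rfloor$, this is
    $\Omega(\epsilon\log(1/\epsilon))$.
\end{theorem}

The idea is to lay a hyperplane on the polygon and tilt it in stages, each a
constant factor steeper than the last. At each stage at most $d$ output vertices
are nearly highest. We can tilt towards a part of the parabola that avoids all
of them, and the hyperplane supporting the output then drops by $\epsilon/2$.

\begin{proof}
    Let $V$ be the vertex set and $\delta$ the forward error. We may assume
    $\delta \leq \sqrt{\epsilon}/16$, as otherwise $\delta > n^2\epsilon/16$.
    Write $x$, $y$, $z$ for the first three coordinates of a point. On
    $CH(P_n)$ we have $|x| \leq 1$, $y \geq x^2$ and $z \leq 0$. Hence
    $y - x^2 \geq -4\delta$ on $V$.

    For $|t| \leq 1$ and $0 < r \leq n^2\epsilon$, put
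    \[
        \varphi_{t,r} = z - r(x - t)^2 - r(y - x^2), \qquad
        g(t, r) = \max_V \varphi_{t,r}.
    \]
    The function $\varphi_{t,r}$ is affine, and its gradient
    $(2rt, -r, 1, 0, \ldots, 0)$ has length between $1$ and $3$. Its maximum
    over $P_n$ lies in $[-r/(4n^2), 0]$. Therefore
    \begin{equation}\label{eq:range}
        -3\delta - \epsilon/4 \leq g(t, r) \leq 3\delta.
    \end{equation}

    Put $\beta = 8d^2 + 2$ and $s = \sqrt{\epsilon/(8r)}$. Suppose
    $\beta r \leq n^2\epsilon$ and $|t| + s \leq 1$. We claim that some $t'$
    with $|t' - t| \leq s$ satisfies
    \begin{equation}\label{eq:drop}
        g(t', \beta r) \leq g(t, r) - \epsilon/2.
    \end{equation}
    Let $S$ be the set of vertices with
    $\varphi_{t,r} \geq g(t, r) - \epsilon$. It lies in an $\epsilon$-cap, so
    $|S| \leq d$ by Lemma~\ref{lem:caps}(a). Consider the $d + 1$ equally spaced
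    numbers from $t - s$ to $t + s$. Any real number is at distance less than
    $s/d$ from at most one of them. So one of them, $t'$, has
    $|x - t'| \geq s/d$ for all vertices in $S$.

    We have $(x - t)^2 \leq 2(x - t')^2 + 2s^2$ and
    $\beta r \leq \sqrt{\epsilon}$. So at every vertex,
    \begin{align*}
        \varphi_{t',\beta r} - \varphi_{t,r}
        &= r(x - t)^2 - \beta r(x - t')^2 - (\beta - 1)r(y - x^2) \\
        &\leq 2rs^2 + 4\beta r\delta - (\beta - 2)r(x - t')^2 \\
        &\leq \epsilon/2 - 8d^2 r(x - t')^2.
    \end{align*}
    On $S$ this is at most $-\epsilon/2$. Outside $S$ it is at most
    $\epsilon/2$, but there $\varphi_{t,r} < g(t, r) - \epsilon$. This
    proves~\eqref{eq:drop}.

    Start from $t = 0$, $r = \epsilon$, and apply~\eqref{eq:drop}
    $J = \lfloor\log_\beta n^2\rfloor$ times. This is allowed, because the
    successive values of $s$ sum to at most
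    $\sum_{i \geq 0}\beta^{-i/2}/\sqrt{8} < 1$. By~\eqref{eq:range},
    $J\epsilon/2 \leq 6\delta + \epsilon/4$, so
    $\delta \geq (2J - 1)\epsilon/24$.
\end{proof}

\subsection{Backward Error}

A small backward error keeps the vertices near the input points, and this is
far more expensive. For $d = 3$ the hard input is again a pyramid, with its apex
split into two nearby points. A plane through both copies of the apex can be
turned through a small angle until it meets two vertices of the base. During
that turn it barely separates the two copies.

\begin{theorem}\label{thm:backward-lower}
    There is a set $P \subseteq [-1,1]^d$ of $O(\epsilon^{-1/3})$ points on
    which every $\epsilon$-strongly convex polytope has backward error
    $\Omega(\epsilon^{2/3})$.
\end{theorem}

\begin{proof}
    For small $\delta$, put $\sigma = \sqrt{d}\,\delta$,
    $\ell = 3\sqrt{\sigma}$ and $T = \ell\mathbb{Z} \cap [-1/2, 1/2]$. Let $P$
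    consist of
    \[
        a = 0, \qquad a' = 10\sigma e_1, \qquad
        b_t = te_1 + e_2 - \tfrac{1}{2}t^2 e_d \quad (t \in T),
    \]
    and the $d - 3$ points $e_i$ with $3 \leq i \leq d - 1$. We use directions
    $u = (y, s_2, \ldots, s_{d-1}, 1)$ with $|y| \leq 1/2$ and $|s_i| \leq 1$.
    They satisfy $1 \leq |u| \leq \sqrt{d}$ and
    \[
        \ip{u}{a'} = 10\sigma y, \qquad
        \ip{u}{b_t} = s_2 + \tfrac{1}{2}y^2 - \tfrac{1}{2}(t - y)^2, \qquad
        \ip{u}{e_i} = s_i.
    \]

    Suppose $Q$ is $\epsilon$-strongly convex with backward error less than
    $\delta$. The points of $P$ are more than $2\delta$ apart, so the vertices
    of $Q$ split into disjoint clusters $V_p$, each within $\delta$ of its point
    $p \in P$.

    Every $p$ beats all other input points by more than $2\sigma$ in one of our
    directions. For $a$ and $a'$, take $y = -1/2$ and $y = 1/2$. For $b_t$, take
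    $y = t$ and $s_2 = 1$. For $e_i$, take $y = 0$ and $s_i = 1$. In each case
    set the remaining $s_j$ to $-1$. As $h_Q(u) \geq \ip{u}{p} - \sigma$, no
    cluster is empty. We can therefore write
    \[
        h_{V_p}(u) = \ip{u}{p} + E_p(u),
    \]
    where $E_p$ is $\delta$-Lipschitz and $|E_p| \leq \sigma$ on our directions.

    For fixed $y$, consider the equations
    \begin{align*}
        s_2 &= E_a(u) - \max_{t \in T}\left(ty - \tfrac{1}{2}t^2
               + E_{b_t}(u)\right), \\
        s_i &= E_a(u) - E_{e_i}(u) \qquad (3 \leq i \leq d - 1).
    \end{align*}
    The right-hand sides have absolute value at most $1/8 + 2\sigma$. They are
    $O(\delta)$-Lipschitz in $s$ and $O(1)$-Lipschitz in $y$. By the contraction
    principle there is a unique solution, and the resulting direction $u(y)$ is
    $O(1)$-Lipschitz in $y$. In direction $u(y)$, the clusters of $a$, of every
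    $e_i$, and of the best $b_t$ have equal support values.

    The function $\psi(y) = h_{V_{a'}}(u(y)) - h_{V_a}(u(y))$ is
    $O(\delta)$-Lipschitz and differs from $10\sigma y$ by at most $2\sigma$. So
    it has a zero in $(-1/4, 1/4)$, which lies in an interval $[t, t + \ell]$
    with endpoints in $T$. Since $\ell^2/2 > 2\sigma$, the only best index at
    $y = t$ is $t$, and at $y = t + \ell$ it is $t + \ell$. By continuity, two
    different indices are best at some $y^* \in [t, t + \ell]$. There,
    $|\psi(y^*)| = O(\delta\ell) = O(\delta^{3/2})$.

    In direction $u(y^*)$, we thus have $1 + (d - 3) + 2 = d$ clusters with
    equal support values. The cluster of $a'$ is within $O(\delta^{3/2})$ of
    them, and no other cluster is higher. So $d + 1$ vertices lie in a cap of
    width $O(\delta^{3/2})$. If $\delta$ is a small constant times
    $\epsilon^{2/3}$, this contradicts Lemma~\ref{lem:caps}(a).
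\end{proof}

The exponent $2/3$ is the right one for $d = 3$, and the exponent stays bounded
away from zero as $d$ grows.

\begin{theorem}\label{thm:backward-upper}
    Every finite non-empty $P \subseteq [-1,1]^d$ is contained in an
    $\epsilon$-strongly convex polytope with backward error
    \[
        O\left(\min\left\{\epsilon^{2/d}\log^3(1/\epsilon),\
        \epsilon^{1/3}\log^{(d+2)/3}(1/\epsilon)\right\}\right).
    \]
\end{theorem}

\begin{proof}
    Let $\rho \geq \epsilon$ be small, and let $P_0$ be a maximal subset of $P$
    with pairwise distances at least $\rho$. Take $R$ and $w_p$ from
    Lemma~\ref{lem:radii}, so that $R \leq (d+1)\ln(1/\epsilon)$. For
    $0 < \theta \leq R^{-1/2}$, let $G$ be a maximal set of unit vectors with
    pairwise distances at least $\theta$. Put
    \[
        W = (p + w_p g)_{p \in P_0,\, g \in G}, \qquad
        \tau = \rho R\theta^2 \leq \rho, \qquad
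        \Phi(u) = \max_{p \in P_0}(\ip{u}{p} + w_p).
    \]
    For unit vectors $u$ we have
    $\ip{u}{p + w_p g} = \ip{u}{p} + w_p - w_p|u - g|^2/2$, so
    $h_W(u) \geq \Phi(u) - \tau$. By the same identity, if $p + w_p g$ is in the
    $\lambda\tau$-cap in direction $u$, then
    \begin{equation}\label{eq:ballcap}
        \ip{u}{p} + w_p \geq \Phi(u) - (\lambda + 1)\rho, \qquad
        |u - g|^2 \leq 2(\lambda + 1)\theta^2.
    \end{equation}

    We will apply Lemma~\ref{lem:joggle} with radius $\tau/3$, taking for
    $\mathcal{T}$ the $(d+1)$-subsets of $\tau$-caps. Both before and after the
    perturbation, the support function is at least
    $h_P - \rho + \rho R - 4\tau/3 > h_P$ on unit vectors. So $|W| > d$, and the
    resulting polytope contains $P$. Its vertices are within
    $2\rho R + \tau/3$ of $P$, so its backward error is $O(\rho R)$. It remains
    to choose $\theta$ and $\rho$.

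    First take $\theta = R^{-1/2}$, so that $\tau = \rho$.
    By~\eqref{eq:ballcap} and Lemma~\ref{lem:radii}, a $5\sqrt{d}\rho$-cap
    involves $O(R)$ points $p$ and $O(1)$ vectors $g$, and so has $O(R)$ points.
    Lemma~\ref{lem:through} gives $\Delta = O(R^d\rho^{-(d-2)/2})$. Thus
    Lemma~\ref{lem:joggle} applies if $\epsilon$ is at most a small constant
    times $\rho^{d/2}R^{-d}$. This holds for
    $\rho = C\epsilon^{2/d}\ln^2(1/\epsilon)$ with $C$ large, which gives the
    first bound.

    Now take $\theta = \rho$, so that $\tau = \rho^3 R$. Suppose $p + w_p g$ and
    $p' + w_{p'}g'$ share a $\tau$-cap in direction $u$. By~\eqref{eq:ballcap},
    $|u - g| \leq 2\rho$ and $|g' - g| \leq 4\rho$, and hence
    \[
        \ip{g}{p'} + w_{p'} \geq \Phi(g) - (2 + 4\sqrt{d})\rho.
    \]
    Given $g$, there are $O(1)$ choices for $g'$, and by Lemma~\ref{lem:radii}
    there are $O(R)$ choices for $p'$. So $\Delta = O(R^d)$, and we need
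    $\epsilon$ to be at most a small constant times $\rho^3 R^{1-d}$. This holds
    for $\rho = C\epsilon^{1/3}\ln^{(d-1)/3}(1/\epsilon)$ with $C$ large, which
    gives the second bound.
\end{proof}

\subsection{Discussion}

Suppose an orientation test returns the exact sign for some
$\epsilon$-perturbation of its $d + 1$ arguments. In an $\epsilon$-strongly
convex polytope, the orientation of a facet and a further vertex is non-zero
under all such perturbations, so by continuity it has constant sign. Every test
of a vertex against a facet is therefore answered correctly, even if different
tests use different perturbations. Moreover, rounding the vertices by at most
$\epsilon/2$ leaves an $\epsilon/2$-strongly convex polytope.

If $\epsilon$ is a constant multiple of the machine precision $2^{-b}$, the
theorems say how many of the $b$ bits this guarantee costs in the worst case.
For the forward error it costs $\log_2 b + O(1)$ bits. For the backward error in
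three dimensions it costs $b/3 + O(\log b)$ bits. The lower bounds restrict the
output itself, so exact arithmetic does not avoid them. They do not apply to
programs that give up strong convexity and use exact predicates throughout.

We have analysed Algorithm~\ref{alg:strong} in real arithmetic only, and its
constants are large. We do not claim that the construction can itself be carried
out in working precision.

\section{Related and Future Work}

Li and Milenkovic~\cite{Li92} construct planar strongly convex hulls in
$O(|P|\log|P|)$ time, with error $O(\epsilon)$ in exact arithmetic and an
additional term proportional to the rounding unit in rounded arithmetic. Guibas,
Salesin and Stolfi~\cite{GSS93} show that an error of $4\epsilon$ is attainable.
The planar constructions select input points, so their backward error is also
$O(\epsilon)$. Theorems~\ref{thm:forward-lower} and~\ref{thm:backward-lower}
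show that neither bound survives for $d \geq 3$. Our error measures, and the
question of what backward error an approximate hull can have, come from Koopman
and Scholz~\cite{KS25}.

Work in higher dimensions has pursued other guarantees. Qhull merges facets that
are not clearly convex, which produces thick facets~\cite{Barber96}.
L\"ohne~\cite{Lohne20} approximates polytopes of dimension up to three using
imprecise arithmetic, without aiming at their face structure. Awasthi, Kalantari
and Zhang~\cite{AKZ18} study vertices that are far from the hull of the other
vertices. The cube of Example~\ref{ex:cube} shows that this property does not
imply strong convexity.

Controlled perturbation~\cite{HS98, FKMS05} moves the input randomly until the
predicates are reliable, by an amount that in general grows with $|P|$.
Boissonnat, Dyer and Ghosh~\cite{BDG15} use the local lemma to protect the
Delaunay triangulation of a well-spaced sample, and Lemma~\ref{lem:joggle}
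adapts their idea. They obtain bounded dependence from the sampling assumption,
whereas we have to create it for an arbitrary hull.

Nets of local ellipsoids are an established tool for approximating convex
bodies, usually in the form of Macbeath regions; see Arya, da Fonseca and
Mount~\cite{AFM17} and Abdelkader and Mount~\cite{AM26}. The packing estimate
inside Lemma~\ref{lem:through} is of the kind used there. That work controls the
size of an approximation rather than the stability of its facets. The
self-concordance of $\Lambda$ is taken from the analysis of the entropic barrier
by Bubeck and Eldan~\cite{BE15}.

We leave three questions open. The first is the backward exponent for
$d \geq 4$, which we have only placed between $\max(2/d, 1/3)$ and $2/3$. The
second is whether the forward error can be $O(\epsilon\log|P|)$ when $|P|$ is
small, which would match Theorem~\ref{thm:forward-lower} over its whole range.
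The third is whether a practical floating point algorithm attains the bound of
Theorem~\ref{thm:forward-upper}.

\section{Conclusion}

In every fixed dimension $d \geq 3$, the hull of any finite subset of
$[-1,1]^d$ can be replaced by an $\epsilon$-strongly convex polytope at a
forward error of $O(\epsilon\log(1/\epsilon))$, and no smaller order suffices
for all inputs. Reaching this accuracy can require vertices that are much
farther than that from every input point: the worst-case backward error is
$\Omega(\epsilon^{2/3})$, which is sharp up to logarithmic factors for $d = 3$.
Both effects are absent in the plane.

\end{document}
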